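\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sn}{\mathcal{S}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Certifying the Actual Error of Distributed Filters for Linear Gaussian Systems with Unknown Noise Covariances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how tightly a sensor node can bound its actual estimation error when it knows neither the state nor the noise covariances. The system is linear and Gaussian with known matrices, the state matrix is invertible, and the state is observable from the sensors reached by consensus fusion. First, we construct upper and lower confidence bounds on the error matrix averaged over a time window. They use one trajectory and a fixed delay. They hold for every causal estimator and all deterministic time-varying covariances, with no prior bound on their size. Next, we show that the upper bound is asymptotically optimal for constant covariances, when the estimator uses the same sensors and has bounded fourth error moments. Its limiting gap is the error covariance of estimating the state from noise-free present and future outputs, and no valid bound based on these sensors has a smaller one. For constant positive definite covariances, we then tune a filter that is asymptotically optimal for the fused measurement and reports the asymptotically smallest valid covariance. Finally, a tracking example shows that a filter whose model fits the data exactly can understate its error by a factor proportional to the network size.
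\end{abstract}

\section{Introduction}

Distributed state estimation allows each node of a sensor network to track a common state by communicating with its neighbors. A standard method is the consensus-on-measurement distributed filter (CMDF) \cite{olfati,battistelli}, which runs $L$ fusion steps between samples. For known noise covariances, Qian et al.\ \cite{qian} quantified the loss caused by a finite $L$, and Yang et al.\ \cite{yang} corrected the covariance that the filter reports.

In practice, a filter runs with nominal covariances that differ from the actual ones. Ge et al.\ \cite{ge} compared the reported and the actual errors of a single Kalman filter in this situation. Lyu et al.\ \cite{lyu} carried out the comparison for CMDF. They ordered three performance indices and bounded the actual steady-state error by the nominal index and the Frobenius norms of the covariance deviations. These results require knowledge of the signs or sizes of the deviations. They leave open whether a node without such knowledge can find out how large its error is.

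Several lines of work use data in place of this knowledge. Correlation methods estimate constant covariances \cite{mehra,dunik}, but the solution is generally not unique \cite{rajamani}. Talebi et al.\ \cite{talebi} learned the optimal gain from outputs, which does not reveal the error of that gain. Ye et al.\ \cite{ye} treated unknown system matrices and showed that additional information on the state is then needed. Consistency tests either require the true state or examine only the innovations \cite{chen}. Conformal methods \cite{weisman} rely on calibration data in which the state is known.

There is also a classical obstruction. Stochastic realization theory shows that many state processes generate the same output law, and that their covariances have a least and a greatest element \cite{faurre,badawi}. The resulting ambiguity of the estimation error is known in time-series decomposition as well \cite{maravall}. However, this theory starts from the output law. If the covariances change arbitrarily at every step, that law cannot be estimated from one trajectory. To our knowledge, no finite-sample bound on the actual error has been available in this setting.

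This paper supplies such a bound and shows that it loses nothing asymptotically beyond the classical obstruction when the covariances are constant. We assume throughout a linear Gaussian system with known matrices, an invertible state matrix, and observability from the fused sensors. Our contributions are the following.
\begin{enumerate}
\item We construct confidence bounds, in the matrix order, on the time-averaged error of any causal estimator, including adaptive and neural filters. The covariances may be arbitrary deterministic sequences. The gaps are controlled by two matrices $A$ and $B$, the error covariances of estimating the state from noise-free past and future outputs (\textbf{Theorem~\ref{th:cert}}).

\item For constant covariances, no valid upper bound has a gap below $B$, up to the statistical error, if it and the estimator use only the fused sensors. Raw measurements and exact sensor covariances do not help. The same holds for lower bounds and $A$ if the initial covariance dominates $A$ (\textbf{Theorem~\ref{th:opt}}). We also find the optimal upper gap for continuously varying positive definite process covariances (\textbf{Corollary~\ref{co:tv}}).

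\item For constant covariances, we bound the steady-state error of all stabilizing gains simultaneously. In the positive definite case, this gives a filter that is asymptotically optimal for the fused measurement and whose reported covariance is valid and asymptotically minimal (\textbf{Theorem~\ref{th:tune}}).
\end{enumerate}

Section~\ref{sec:pre} states the problem. Section~\ref{sec:ind} adapts realization theory to our setting. Section~\ref{sec:data} constructs the bounds, Section~\ref{sec:opt} analyzes their optimality, and Section~\ref{sec:ss} treats the steady state. Sections~\ref{sec:ex} and \ref{sec:con} contain examples and conclusions.

\textit{Notations}: The symbols $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ denote the Euclidean, spectral, and Frobenius norms. The superscripts $\top$ and $\dagger$ denote the transpose and the pseudoinverse. For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. Expectation is written $E$, and $O_P$ and $o_P$ are orders in probability.

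\section{Preliminaries and Problem Statement}\label{sec:pre}

\subsection{Graph Theory}
The network has $N$ nodes and a doubly stochastic weight matrix $\mathcal L=[l_{ij}]$ with positive diagonal, where $l_{ij}>0$ if node $i$ receives from node $j$. The entries of $\mathcal L^L$ are $l^{(L)}_{ij}$. We fix a node $i$ and a fusion step $L$, and write
\[
\Sn=\{j: l^{(L)}_{ij}>0\}
\]
for the sensors within $L$ hops. If the graph is strongly connected and $L$ is at least its diameter, $\Sn$ is the whole network.

\subsection{Some Useful Lemmas}
In Lemmas~\ref{le:lm}--\ref{le:sb}, $w$ is a zero-mean Gaussian vector with covariance $C$, and $\ell,\tau>0$.

\begin{lemma}\cite[Lemma 1]{laurent}\label{le:lm}
Each of the inequalities
\[
-2\|C\|_F\sqrt\ell\le |w|^2-\Tr C\le 2\|C\|_F\sqrt\ell+2\|C\|\ell
\]
fails with probability at most $e^{-\ell}$.
\end{lemma}

\begin{lemma}\cite[Theorem 5.6]{blm}\label{le:lip}
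If $f$ is $1$-Lipschitz, then $f(w)\le Ef(w)+\sqrt{2\|C\|\ell}$ with probability at least $1-e^{-\ell}$.
\end{lemma}

\begin{lemma}\label{le:sb}
If $C\ne0$, then $\Pr(|w|^2\le\tau^2\Tr C)\le\sqrt e\,\tau$.
\end{lemma}

Appendix~\ref{ap:sb} recalls the proof of this standard bound.

\begin{lemma}\cite[Chapter 4]{vershynin}\label{le:net}
There is a set of at most $9^d$ unit vectors $u\in\mathbb R^d$ such that $\|S\|\le2\max_u|u^\top Su|$ for every symmetric $d\times d$ matrix $S$.
\end{lemma}

\subsection{Problem Statement}
The system and the sensors are
\begin{equation}
x_{k+1}=Fx_k+\omega_k,\qquad y_{j,k}=H_jx_k+\nu_{j,k},
\end{equation}
where $k\ge0$, $x_k\in\mathbb R^n$, and $F$ and $H_j$ are known. The vectors $x_0$, $\omega_k$, and $\nu_{j,k}$ are independent and Gaussian. The noises have zero mean, and the mean of $x_0$ is fixed. A \emph{model} $\theta=(P_0,\{Q_k\},\{R_{j,k}\})$ is any deterministic choice of their positive semidefinite covariances. It is \emph{constant} if $Q_k=Q$ and $R_{j,k}=R_j$ for all $k$.

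CMDF uses nominal covariances $P_0^u>0$, $Q^u\ge0$, and $R^u_j>0$. After fusion, node $i$ holds
\[
\begin{aligned}
U&=\textstyle\sum_jNl^{(L)}_{ij}H_j^\top(R_j^u)^{-1}H_j,\\
V_k&=\textstyle\sum_jNl^{(L)}_{ij}H_j^\top(R_j^u)^{-1}y_{j,k}.
\end{aligned}
\]
It performs the Kalman prediction with $(F,Q^u)$ and the correction
\[
\begin{aligned}
\Sigma^f_{k|k}&=\big((\Sigma^f_{k|k-1})^{-1}+U\big)^{-1},\\
\hat x_{k|k}&=\hat x_{k|k-1}+\Sigma^f_{k|k}(V_k-U\hat x_{k|k-1}).
\end{aligned}
\]
Let $H$ stack the matrices $H_j$, $j\in\Sn$. Then $J=U^\dagger U$ is the orthogonal projector onto the range of $H^\top$, and $\Pi=I-J$ projects onto $\ker H$. The \emph{fused measurement} is
\begin{equation}
z_k=U^\dagger V_k=Jx_k+v_k,\qquad R_k=\Cov v_k.
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as}
$F$ is invertible and $(F,H)$ is observable.
\end{assumption}

An \emph{estimator} is a sequence $\hat x_k$ of measurable functions of the network's measurements up to time $k$. Its error is $e_k=x_k-\hat x_k$, and $\Sigma^t_k=Ee_ke_k^\top$ when this exists. Fix a window $\{k_0+1,\ldots,k_0+T\}$ with $k_0\ge n$, and write $\av{\cdot}$ for the average over it. Define
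\[
M=\av{e_ke_k^\top},\qquad \bar Q=\av{Q_k},\qquad \bar R=\av{R_k}.
\]
Thus $M$ is the error actually incurred, and $EM=\av{\Sigma^t_k}$.

An \emph{upper certificate of level} $\alpha\in(0,1)$ is a function $\tilde M$ of the measurements, equal to a symmetric matrix or $+\infty$, such that $\Pr(M\le\tilde M)\ge1-\alpha$ under every model. Its \emph{gap} is $\tilde M-M$. Lower certificates are defined symmetrically. An estimator or certificate is \emph{local} if it uses only the measurements of the sensors in $\Sn$. In particular, CMDF is local.

We address three problems:
\begin{enumerate}
\item Construct certificates from $z_k$ and $\hat x_k$ alone.
\item Determine the smallest possible gap.
\item Tune a filter so that its reported covariance is valid and as small as possible.
\end{enumerate}

\section{Performance Indices of Indistinguishable Models}\label{sec:ind}

The two propositions in this section adapt \cite{faurre,badawi} to independent process and measurement noises. Their ideas are classical, and the proof of the second follows Willems' treatment of dissipation inequalities \cite{willems}. Define
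\[
\X=\{X=X^\top: JX=0\},\qquad \D X=X-FXF^\top .
\]

\subsection{Indistinguishable Models}
A sequence $X_k\in\X$ is \emph{admissible} for $\theta$ if the matrices
\begin{equation}\label{eq:shift}
P_0+X_0,\qquad Q_k+X_{k+1}-FX_kF^\top
\end{equation}
are all positive semidefinite. The \emph{shifted model} $\theta^X$ has these initial and process covariances, and the same $R_{j,k}$ as $\theta$.

\begin{proposition}\label{pr:shift}
A model gives the measurements of $\Sn$ the same law as $\theta$ if and only if it is a shifted model $\theta^X$, apart from the covariances of sensors outside $\Sn$. Passing from $\theta$ to $\theta^X$ adds $X_k$ to $\Cov x_k$. It also adds $X_k$ to $\Sigma^t_k$ for every square-integrable local estimator.
\end{proposition}

Appendix~\ref{ap:shift} proves Proposition~\ref{pr:shift}.

\begin{remark}
The nominal index $\Sigma^f_{k|k}$ is unaffected by a shift. Hence its order relative to $\Sigma^t_k$, a central subject of \cite{lyu}, can differ between two models that no amount of local data can distinguish.
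\end{remark}

\subsection{Two Noise-Free Indices}
For a symmetric, possibly indefinite matrix $W$, let
\[
\X(W)=\{X\in\X: W+\D X\ge0\}.
\]

\begin{proposition}\label{pr:AB}
If $\X(W)$ is nonempty, it has a least element $-A(W)$ and a greatest element $B(W)$. The maps $A$ and $B$ are nondecreasing and positively homogeneous, and for $X\in\X$,
\begin{equation}\label{eq:gauge}
\begin{aligned}
A(W+\D X)&=A(W)+X,\\
B(W+\D X)&=B(W)-X.
\end{aligned}
\end{equation}
For $Q\ge0$, the matrices $A(Q)$ and $B(Q)$ are positive semidefinite and are the limits of $A(Q+\delta I)$ and $B(Q+\delta I)$ as $\delta\downarrow0$.
\end{proposition}

Appendix~\ref{ap:AB} proves Proposition~\ref{pr:AB}.

The two extreme elements are found by minimizing and maximizing $\Tr X$ over $\X(W)$, which are semidefinite programs of size $n$. The proof identifies $B(Q)$ as the infimal error covariance of linear unbiased estimates of $x_k$ from $Hx_k,Hx_{k+1},\ldots$, without a prior on $x_k$. Likewise, $A(Q)$ corresponds to $Hx_k,Hx_{k-1},\ldots$.

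\begin{remark}
The network enters $A(Q)$ and $B(Q)$ only through $\ker H$. Both are therefore nonincreasing in $L$, and they stop changing once $\Sn$ stops growing. Both vanish if $H$ has full column rank.
\end{remark}

\section{Evaluation of the Actual Error from Data}\label{sec:data}

\subsection{The Difference Statistics}
By Assumption~\ref{as}, there are matrices $G_l$ with $\sum_{l=1}^nG_lJF^l=I$. Define
\[
s_k=\sum_{l=1}^nG_lz_{k+l},\qquad p_k=F^{n+1}s_{k-n-1}.
\]
These are unbiased estimates of $x_k$ from strictly future and strictly past data, respectively. The state cancels from the differences
\begin{equation}
\begin{aligned}
b_k&=s_{k+1}-Fp_k,& t_k&=s_k-p_k,\\
r_k&=z_k-Js_k,& g_k&=s_k-\hat x_k.
\end{aligned}
\end{equation}
Comparing estimates with independent errors goes back to Grubbs \cite{grubbs}, and measurement differences are used for covariance estimation in \cite{dunik}. Set $Y=-\av{r_kt_k^\top}$ and
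\begin{equation}
\begin{aligned}
Z&=Y(I-J/2)+(I-J/2)Y^\top,\\
\hat M&=\av{g_kg_k^\top}-Z,\\
\hat Q&=\av{b_kb_k^\top-Ft_kt_k^\top F^\top}-\D Z,\\
\hat R&=\av{r_kr_k^\top}-JZJ.
\end{aligned}
\end{equation}

The accuracy of these statistics is also computed from the data. Let $\zeta_k\in\mathbb R^{3n}$ stack $b_k$, $t_k$, and $r_k$. For a sequence on the window, write $\|g\|_4=(\sum_k|g_k|^4)^{1/4}$. With $\rho=(2n+2)(7n+\ln(6/\alpha))$, define
\begin{equation}\label{eq:eps}
\begin{aligned}
\eps_\alpha=\frac{30(1+\|F\|^2)}{T}\Big[&\sqrt\rho\,\big(\|g\|_4^2+\|\zeta\|_4^2\big)\\
&+\frac{50\rho^{3/2}}{\alpha^2}\max_k|\zeta_k|^2\Big].
\end{aligned}
\end{equation}
We write $\eps=\eps_\alpha$ when the level is clear.

\begin{proposition}\label{pr:main}
Let $\Gamma_k=\Cov(s_k-x_k)$ and $X^*=\Pi\av{\Gamma_k}\Pi\in\X$. For every model, estimator, and $T\ge1$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:good}
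\begin{gathered}
\|\hat M-M-X^*\|\le\eps,\qquad \|\hat R-\bar R\|\le\eps,\\
\|\hat Q-\bar Q-\D X^*\|\le\eps .
\end{gathered}
\end{equation}
\end{proposition}

Appendix~\ref{ap:main} proves Proposition~\ref{pr:main}.

\subsection{The Certificates}
Neither $\hat M$ nor $\hat Q$ is consistent in general. However, their biases come from the same unknown matrix $X^*$, and (\ref{eq:gauge}) allows one bias to cancel the other. Put $W=\hat Q+\eps I$ and
\begin{equation}\label{eq:cert}
\begin{aligned}
\overline M&=\hat M+B(W)+\eps I,\\
\underline M&=\hat M-A(W)-\eps I.
\end{aligned}
\end{equation}
If $\X(W)$ is empty, set $\overline M=+\infty$ and $\underline M=-\infty$.

\begin{theorem}\label{th:cert}
Under Assumption~\ref{as}, for every model, estimator, and $T\ge1$, with probability at least $1-\alpha$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
B(\bar Q)&\le\overline M-M\le B(\bar Q+2\eps I)+2\eps I,\\
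A(\bar Q)&\le M-\underline M\le A(\bar Q+2\eps I)+2\eps I.
\end{aligned}
\end{equation}
In particular, $\overline M$ and $\underline M$ are certificates of level $\alpha$.

Suppose further that $Q_k$, $R_k$, and $E|e_k|^4$ are bounded and $\alpha$ is fixed. Then $\eps=O_P(T^{-1/2})$. The outer terms in each line of (\ref{eq:sandwich}) differ by $o_P(1)$ if $Q_k$ is constant, and by $O_P(T^{-1/2})$ if $\bar Q\ge\lambda I$ for a fixed $\lambda>0$.
\end{theorem}

Appendix~\ref{ap:cert} proves Theorem~\ref{th:cert}.

\begin{remark}
Validity requires no stability of the system or the estimator, and no restriction on the size or variation of the covariances. The last term in (\ref{eq:eps}) covers the case in which one time step carries most of the noise. For CMDF, the certificates need no additional communication and are available $n+1$ steps after the window ends. The numerical constants in (\ref{eq:eps}) are conservative.
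\end{remark}

\begin{remark}
Prior knowledge can be added. Suppose that all $Q_k$ lie in a known convex set, such as a Frobenius ball around $Q^u$ as in \cite{lyu}. Then $\bar Q$ lies in that set. The matrices $M$ that satisfy (\ref{eq:good}) for some such $\bar Q$ and some $X^*\in\X$ form a convex confidence set.
\end{remark}

\section{Optimality Analysis}\label{sec:opt}

The competing certificates in this section may use all raw measurements of $\Sn$. Unless stated otherwise, they may use the entire infinite record.

\begin{theorem}\label{th:opt}
Let Assumption~\ref{as} hold. Consider a local estimator, a local upper certificate $\tilde M$ of level $\alpha$, and $\beta\in(0,1)$.
\begin{enumerate}
\item For every model and every admissible sequence $X_k$, with probability at least $1-\alpha-2\beta$,
\begin{equation}\label{eq:low}
\tilde M-M\ge\av{X_k}-2\eps_\beta I.
\end{equation}
For a constant model, one may take $X_k=B(Q)$.

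\item For a constant model with $P_0\ge A(Q)$, every local lower certificate of level $\alpha$ is at most $M-A(Q)+2\eps_\beta I$ with probability at least $1-\alpha-2\beta$.

\item Consider a constant model with $R_j>0$ and $(F,Q^{1/2})$ stabilizable. Suppose that $\tilde M$ uses data only up to a time $T_1\ge k_0+T+n+1$. For every $\delta\ge0$, with probability at least $1-\alpha-2\beta-c\delta\sqrt{T_1}$,
\begin{equation}\label{eq:low2}
\tilde M-M\ge B(Q+\delta I)-(c\delta+2\eps_\beta)I,
\end{equation}
where $c$ depends only on $F$, $H$, $Q$, the $R_j$, and the $G_l$.
\end{enumerate}
The certificates need only be valid under models with the actual $R_{j,k}$. The conclusions involving $A$ and $B$ need validity only under constant models of this kind.
\end{theorem}

Appendix~\ref{ap:opt} proves Theorem~\ref{th:opt}.

For a constant model and bounded fourth error moments, $B(Q)$ is thus the optimal limiting upper gap. Being told that the covariances are constant does not reduce it. In the setting of item 3 with $T_1=O(T)$, both (\ref{eq:sandwich}) and (\ref{eq:low2}) have the form $B(Q+\delta I)+O_P(T^{-1/2})$ with $\delta$ of order $T^{-1/2}$. The slower convergence that can occur for singular $Q$ is therefore unavoidable.

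\begin{corollary}\label{co:tv}
Let Assumption~\ref{as} hold and let the estimator be local.
\begin{enumerate}
\item Let $Q_k=\mathbf Q((k-k_0)/T)$, where $\mathbf Q$ is continuous and positive definite on $[0,1]$ and is extended by its endpoint values. Let $R_k$ and $E|e_k|^4$ be bounded uniformly in $k$ and $T$, and put $B_\infty=\int_0^1B(\mathbf Q(s))\,ds$. For each $\gamma>0$, some local upper certificate of level $\alpha$ has gap at most $B_\infty+\gamma I$, and every such certificate has gap at least $B_\infty-\gamma I$. Each statement holds with probability at least $1-\alpha-o(1)$ as $T\to\infty$.

\item Let $\Pi\ne0$, and let $Q_k$ be any positive definite sequence with condition numbers at most $\kappa$. With probability at least $1-\alpha-2\beta$, any given local upper certificate of level $\alpha$ has gap at least
\[
\frac{B(\bar Q)}{\kappa\|F\|^2\|B(I)\|}-2\eps_\beta I,
\]
and $B(\bar Q)$ is positive definite on $\ker H$.
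\end{enumerate}
\end{corollary}

Appendix~\ref{ap:tv} proves Corollary~\ref{co:tv}.

\begin{remark}
For local estimators and certificates, some delay is necessary when $\Pi\ne0$. Let $k$ be the last time in the window, and add $c\Pi$ to $Q_{k-1}$. The data up to time $k$ do not change, while $|e_k|\to\infty$ in probability as $c\to\infty$. An upper certificate that uses no later data must therefore be infinite with probability at least $1-\alpha$. Perturbing $x_0$ along an unobservable direction shows in the same way that observability is necessary. In contrast, the convergence result of \cite{lyu} requires only detectability of $(F,H)$.
\end{remark}

\section{Steady-State Analysis and Tuning}\label{sec:ss}

Let the model be constant, with $R=\Cov v_k$. A gain $K$ is \emph{stabilizing} if $(I-KJ)F$ is Schur stable. The filter
\[
\hat x_k=F\hat x_{k-1}+K(z_k-JF\hat x_{k-1})
\]
then has the steady-state error covariance $\Sigma_K(Q,R)$ that solves
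\begin{equation}\label{eq:lyap}
\Sigma=(I-KJ)(F\Sigma F^\top+Q)(I-KJ)^\top+KRK^\top .
\end{equation}
Under the conditions of \cite[Theorem 8]{lyu}, this includes the limiting actual covariance of CMDF, with $K=\lim_k\Sigma^f_{k|k}U$.

Compute $\eps$ with $\hat x_k=p_k$, so that $\eps=O_P(T^{-1/2})$. When $\X(W)$ is nonempty, define the new nominal covariances
\[
Q^+=W+\D B(W)\ge0,\qquad R^+=\hat R+\eps J.
\]

\begin{theorem}\label{th:tune}
Under Assumption~\ref{as} and a constant model, the following statements hold together with probability at least $1-\alpha$.
\begin{enumerate}
\item For all stabilizing gains $K$,
\[
\begin{aligned}
&\Sigma_K(Q,R)+B(Q)\le\Sigma_K(Q^+,R^+)\\
&\quad\le\Sigma_K(Q+2\eps I,R+2\eps J)+B(Q+2\eps I).
\end{aligned}
\]
\item Suppose that $Q\ge\lambda I$ and $R\ge\lambda J$ with $\lambda>0$. Let $\Sigma^*$ be the steady-state covariance of the Kalman filter that observes $z_k$ and knows $(Q,R)$. Then $\Tr\Sigma_K(Q^+,R^+)$ has a stabilizing minimizer $K^+$, and
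\[
\begin{aligned}
\Sigma^*+B(Q)&\le\Sigma_{K^+}(Q,R)+B(Q)\\
&\le\Sigma_{K^+}(Q^+,R^+)\\
&\le(1+2\eps/\lambda)(\Sigma^*+B(Q)).
\end{aligned}
\]
\end{enumerate}
Conversely, let a stabilizing gain $K$ and a matrix $\tilde\Sigma$ be functions of the measurements of $\Sn$. If $\Sigma_K(Q,R)\le\tilde\Sigma$ with probability at least $1-\alpha$ under every constant model, then the same is true of $\Sigma_K(Q,R)+B(Q)\le\tilde\Sigma$.
\end{theorem}

Appendix~\ref{ap:tune} proves Theorem~\ref{th:tune}.

\begin{remark}
Item 1 serves the purpose of the trace bound in \cite[Theorem 9]{lyu}, but it holds in the matrix order and needs no information on the deviations. The matrix $Q^+$ need not dominate $Q$. Among the constant covariances indistinguishable from it, it is the one that makes the error of every gain largest.
\end{remark}

\section{Examples}\label{sec:ex}

The examples are evaluated in closed form. Consider position and velocity tracking with
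\[
F=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad H_j=\begin{bmatrix}1&0\end{bmatrix},\quad R_j=R^u_j=1.
\]
Here $\X$ consists of the matrices $X=\diag(0,x)$. For $Q=[q_{ab}]\ge0$ with $q_{22}>0$, put $\mu=q_{12}-q_{22}/2$. Then $Q+\D X\ge0$ if and only if $\det Q+2\mu x-x^2\ge0$. Hence
\begin{equation}\label{eq:ex}
\begin{aligned}
A(Q)&=\diag\big(0,\sqrt{\mu^2+\det Q}-\mu\big),\\
B(Q)&=\diag\big(0,\sqrt{\mu^2+\det Q}+\mu\big).
\end{aligned}
\end{equation}

\begin{example}
Let $l^{(L)}_{ij}=1/N$, and let all entries of $Q^u$ equal one. Under the nominal model, the velocity at time $k\ge1$ equals the latest position increment. The reported velocity variance is therefore at most $2/N$. By (\ref{eq:ex}), $B(Q^u)=\diag(0,1)$. Let the actual model be the nominal one shifted by this matrix, so that $Q=\diag(0,1)$.

The measurements have exactly the nominal law, and the innovations are white with exactly the reported variance. Nevertheless, by Proposition~\ref{pr:shift}, the actual velocity variance exceeds the reported one by $1$. Their ratio is at least $1+N/2$.
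\end{example}

\begin{example}
Let $Q=aa^\top$ with $a=(1/2,1)^\top$, which models a piecewise constant acceleration. Then $A(Q)=B(Q)=0$, so the gaps tend to zero although the velocity is not measured. However,
\[
B(Q+\delta I)=\diag\Big(0,\tfrac12\big(\sqrt{5\delta+5\delta^2}-\delta\big)\Big).
\]
The pair $(F,a)$ is controllable. For a local estimator with bounded fourth error moments and a record of length $O(T)$, Theorems~\ref{th:cert} and \ref{th:opt} show that the optimal upper gap in the velocity has order $T^{-1/4}$.
\end{example}

\section{Conclusion}\label{sec:con}

For an observable linear Gaussian system with an invertible state matrix, a node can certify the time-averaged error of any causal estimator without knowing the state or the noise covariances. For constant covariances and local estimators with bounded fourth error moments, the smallest limiting gap of a local upper certificate is $B(Q)$. The same matrix determines the smallest covariance that a tuned filter can safely report. For rapidly varying process covariances our certificate remains valid, but we have shown its limiting gap to be optimal only within a factor depending on the system and the condition numbers. The exact gap in that case, and the case of singular $F$, remain open.

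\appendices

\section{Proof of Lemma \ref{le:sb}}\label{ap:sb}
Let $\lambda_j$ be the eigenvalues of $C/\Tr C$, which sum to one. Then
\[
E\exp\Big(-\frac{|w|^2}{2\tau^2\Tr C}\Big)=\prod_j\Big(1+\frac{\lambda_j}{\tau^2}\Big)^{-1/2}\le\tau,
\]
because $\prod_j(1+\lambda_j/\tau^2)\ge\tau^{-2}$. Markov's inequality gives the claim.

\section{Proof of Proposition \ref{pr:shift}}\label{ap:shift}
Let $y_k$ stack the measurements of $\Sn$, and let $P_k=\Cov x_k$. For a second model, marked by primes, put $X_k=P_k'-P_k$. Since $P_{k+1}=FP_kF^\top+Q_k$, the matrices $P_0'$ and $Q_k'$ are those in (\ref{eq:shift}).

For $l\ge1$, $\Cov(y_{k+l},y_k)=HF^lP_kH^\top$. By Assumption~\ref{as}, these matrices agree in the two models for all $l\ge1$ if and only if $X_kH^\top=0$, that is, $X_k\in\X$. In that case, the matrices $\Cov y_k$ agree if and only if $R'_{j,k}=R_{j,k}$ for $j\in\Sn$. The measurements are Gaussian with the same mean, so the equivalence follows.

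For $l\le k$, the matrix $\Cov(x_k,y_l)=F^{k-l}P_lH^\top$ is unchanged by a shift. Thus $m_k=E[x_k\mid y_0,\ldots,y_k]$ is the same function of the data in both models. In
\[
\Sigma^t_k=P_k-\Cov m_k+E(m_k-\hat x_k)(m_k-\hat x_k)^\top,
\]
only $P_k$ changes, and it changes by $X_k$.

\section{Proof of Proposition \ref{pr:AB}}\label{ap:AB}
First let $W=Q\ge0$. A \emph{path from} $a\in\mathbb R^n$ is a finitely supported sequence $u_0=a,u_1,\ldots$ such that every $c_l=u_l-F^\top u_{l+1}$ lies in the range of $J$. By observability, each $a$ can be written as $\sum_{l<n}(F^\top)^lc_l$ with such $c_l$. Then $u_k=\sum_{k\le l<n}(F^\top)^{l-k}c_l$ is a path from $a$.

Give a path the cost $\sum_{l\ge1}u_l^\top Qu_l$. For $m\ge n$, the least cost of a path from $a$ supported on $[0,m]$ is a nonnegative quadratic form in $a$. These forms decrease with $m$ to a limit $a^\top Ba$. The least cost depends on $a$ only through $\Pi a$, so $B\in\X$. Prepending $F^\top a$ to a path from $a$ gives a path from $F^\top a$ and adds $a^\top Qa$ to the cost. Hence $FBF^\top\le Q+B$, that is, $B\in\X(Q)$.

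For any $X\in\X(Q)$ and any path,
\[
u_l^\top Xu_l=u_{l+1}^\top FXF^\top u_{l+1}\le u_{l+1}^\top(X+Q)u_{l+1}.
\]
Summing over $l$ bounds $a^\top Xa$ by the cost. Thus $X\le B$. The interpretation of $B$ follows from the identity
\[
\sum_{l\ge0}c_l^\top x_{k+l}=a^\top x_k+\sum_{l\ge1}u_l^\top\omega_{k+l-1}.
\]

Next, $Q+\D X\ge0$ is equivalent to
\[
F^{-1}QF^{-\top}+(-X)-F^{-1}(-X)F^{-\top}\ge0.
\]
The pair $(F^{-1},H)$ is observable. The preceding argument therefore gives a greatest value $A$ of $-X$.

For $X\in\X$ and $c>0$, the definition gives $\X(W+\D X)=\X(W)-X$ and $\X(cW)=c\X(W)$. Also, $\X(W)\subseteq\X(W')$ if $W\le W'$. These relations extend existence to every nonempty $\X(W)$ and prove (\ref{eq:gauge}), homogeneity, and monotonicity. Since $0\in\X(Q)$, both $A(Q)$ and $B(Q)$ are positive semidefinite. Finally, the cost of each fixed path is continuous in $Q$, so $\limsup_{\delta\downarrow0}a^\top B(Q+\delta I)a\le a^\top B(Q)a$. Monotonicity gives convergence. The same argument applies to $A$.

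\section{Proof of Proposition \ref{pr:main}}\label{ap:main}

\emph{Step 1: Expectations.} Put $\eta_k=s_k-x_k$ and $\xi_k=p_k-x_k$. The vector $\eta_k$ is linear in $\omega_k,\ldots,\omega_{k+n-1}$ and $v_{k+1},\ldots,v_{k+n}$. The vector $\xi_k$ is linear in $\omega_{k-n-1},\ldots,\omega_{k-1}$ and $v_{k-n},\ldots,v_{k-1}$. Moreover,
\[
\begin{aligned}
b_k&=\omega_k+\eta_{k+1}-F\xi_k,& t_k&=\eta_k-\xi_k,\\
r_k&=v_k-J\eta_k,& g_k&=e_k+\eta_k .
\end{aligned}
\]
With $\Xi_k=\Cov\xi_k$, independence gives
\begin{equation}\label{eq:mom}
\begin{gathered}
Eb_kb_k^\top=Q_k+\Gamma_{k+1}+F\Xi_kF^\top,\\
Et_kt_k^\top=\Gamma_k+\Xi_k,\qquad Er_kt_k^\top=-J\Gamma_k,\\
Er_kr_k^\top=R_k+J\Gamma_kJ .
\end{gathered}
\end{equation}
It follows that $EZ=\av{\Gamma_k}-X^*$, $E\hat R=\bar R$, and
\begin{equation}\label{eq:EQ}
E\hat Q=\bar Q+\D X^*+\av{\Gamma_{k+1}-\Gamma_k}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:dec}
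\begin{aligned}
\hat M-M-X^*={}&\av{e_k\eta_k^\top+\eta_ke_k^\top}\\
&+\av{\eta_k\eta_k^\top-\Gamma_k}-(Z-EZ).
\end{aligned}
\end{equation}

Set $\sigma_k^2=E|\zeta_k|^2$, $\sigma=\max_k\sigma_k$, and $\Lambda=(\sum_k\sigma_k^4)^{1/2}$, where $k$ ranges over the window. By (\ref{eq:mom}), both $\Tr\Gamma_k$ and $\Tr\Gamma_{k+1}$ are at most $\sigma_k^2$. The last term of (\ref{eq:EQ}) telescopes, so its norm is at most $\sigma^2/T$. If $\sigma=0$, all errors in (\ref{eq:good}) vanish. Assume $\sigma>0$, and put $h=2n+2$ and $\ell=7n+\ln(6/\alpha)$, so that $\rho=h\ell$.

\emph{Step 2: Quadratic terms.} The pairs $(\zeta_k,\eta_k)$ with $k$ in one residue class modulo $h$ are independent, since they involve disjoint noises. Let $w_k$ be a deterministic linear function of $(\zeta_k,\eta_k)$. By the Cauchy--Schwarz inequality over the $h$ classes, the covariance $C$ of the stacked vector $(w_k)$ satisfies
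\begin{equation}\label{eq:block}
C\le h\,\diag(\Cov w_k).
\end{equation}
For $w_k=u^\top\zeta_k$ with $|u|=1$, this yields $\|C\|\le h\sigma^2$ and $\|C\|_F^2\le h\sum_k\sigma_k^2C_{kk}\le h\Lambda^2$. Lemmas~\ref{le:lm} and \ref{le:net} give
\begin{equation}\label{eq:quad}
\Big\|\sum_k(\zeta_k\zeta_k^\top-E\zeta_k\zeta_k^\top)\Big\|\le D:=4\sqrt\rho\,\Lambda+4\rho\sigma^2,
\end{equation}
except with probability $2\cdot9^{3n}e^{-\ell}$. The same bound holds for $\eta_k$, except with probability $2\cdot9^ne^{-\ell}$.

\emph{Step 3: The cross term.} We use an exponential supermartingale, as in \cite{pena}. Let $\mathcal F_k$ be generated by $x_0$, the $\omega_l$ with $l<k$, and all $\nu_{j,l}$ with $l\le k$. Then $e_k$ is $\mathcal F_k$-measurable, while $\eta_k$ is independent of $\mathcal F_k$ and is $\mathcal F_{k+h}$-measurable. For a unit vector $u$ and a real $\lambda$, put
\[
\phi_k=\lambda(u^\top e_k)(u^\top\eta_k)-\tfrac12\lambda^2\sigma_k^2|e_k|^2 .
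\]
Then $E[e^{\phi_k}\mid\mathcal F_k]\le1$. By successive conditioning, the exponential of the sum of $\phi_k$ over one residue class has mean at most one. Convexity gives $E\exp(h^{-1}\sum_k\phi_k)\le1$. Hence $\sum_k\phi_k\le\rho$, except with probability $e^{-\ell}$.

Take $\lambda=\pm\sqrt\rho/\Lambda$ and use $\sum_k\sigma_k^2|e_k|^2\le\Lambda\|e\|_4^2$. This gives
\[
\Big|\sum_k(u^\top e_k)(u^\top\eta_k)\Big|\le\sqrt\rho\,\big(\tfrac12\|e\|_4^2+\Lambda\big).
\]
By Lemma~\ref{le:net}, except with probability $2\cdot9^ne^{-\ell}$,
\begin{equation}\label{eq:cross}
\Big\|\sum_k(e_k\eta_k^\top+\eta_ke_k^\top)\Big\|\le\sqrt\rho\,\big(2\|e\|_4^2+4\Lambda\big).
\end{equation}

\emph{Step 4: Observable bounds on the unknown scales.} The norm $\|\cdot\|_4$ is $1$-Lipschitz for the Euclidean norm, and $E|\eta_k|^4\le3\sigma_k^4$. Lemma~\ref{le:lip} and (\ref{eq:block}) give $\|\eta\|_4\le(3\Lambda^2)^{1/4}+\sigma\sqrt{2\rho}$, except with probability $e^{-\ell}$. Since $e_k=g_k-\eta_k$,
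\begin{equation}\label{eq:e4}
\|e\|_4^2\le2\|g\|_4^2+7\Lambda+8\rho\sigma^2 .
\end{equation}

Next take $w_k=\sigma_k\zeta_k$. Here $\Tr C=\Lambda^2$ and $\|C\|\le h\sigma^4$, so $\|C\|_F\le\sqrt h\,\sigma^2\Lambda$. By the lower tail in Lemma~\ref{le:lm}, except with probability $e^{-\ell}$,
\[
\Lambda^2-2\sqrt\rho\,\sigma^2\Lambda\le\sum_k\sigma_k^2|\zeta_k|^2\le\Lambda\|\zeta\|_4^2 .
\]
Consequently,
\begin{equation}\label{eq:Lam}
\Lambda\le\|\zeta\|_4^2+2\sqrt\rho\,\sigma^2 .
\end{equation}

Finally, apply Lemma~\ref{le:sb} with $\tau=\alpha/4$ at a deterministic time where $\sigma_k=\sigma$. Except with probability $\alpha/2$,
\begin{equation}\label{eq:sig}
\sigma^2\le16\alpha^{-2}\max_k|\zeta_k|^2 .
\end{equation}

\emph{Step 5: Combination.} The failure probabilities sum to at most $3\cdot9^{3n}e^{-\ell}+\alpha/2\le\alpha$. Work on the event where all the bounds hold. Put $a=\sqrt\rho(\|g\|_4^2+\|\zeta\|_4^2)$ and $d=\rho^{3/2}\sigma^2$, and note that $\rho\ge1$. By (\ref{eq:Lam}), $D\le4a+12d$. By (\ref{eq:e4}) and (\ref{eq:Lam}), the right side of (\ref{eq:cross}) is at most $18a+52d$.

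Each empirical moment in $Y$, $\hat Q$, and $\hat R$ is a block of $\av{\zeta_k\zeta_k^\top}$. In particular, $T\|Z-EZ\|\le2D$. Equations (\ref{eq:EQ}) and (\ref{eq:dec}) now give
\[
\begin{aligned}
T\|\hat M-M-X^*\|&\le18a+52d+3D,\\
T\|\hat Q-\bar Q-\D X^*\|&\le3(1+\|F\|^2)D+\sigma^2,\\
T\|\hat R-\bar R\|&\le3D .
\end{aligned}
\]
Each right side is at most $(1+\|F\|^2)(30a+88d)$. By (\ref{eq:sig}) and $88\cdot16\le30\cdot50$, this is at most $T\eps$.

\section{Proof of Theorem \ref{th:cert}}\label{ap:cert}
On the event (\ref{eq:good}),
\begin{equation}\label{eq:W}
\bar Q\le W-\D X^*\le\bar Q+2\eps I .
\end{equation}
Thus $-X^*\in\X(W)$, and Proposition~\ref{pr:AB} gives
\[
\begin{aligned}
B(\bar Q)&\le B(W)+X^*\le B(\bar Q+2\eps I),\\
A(\bar Q)&\le A(W)-X^*\le A(\bar Q+2\eps I).
\end{aligned}
\]
Combining these with $\|\hat M-M-X^*\|\le\eps$ proves (\ref{eq:sandwich}).

Under the boundedness conditions, $E\|\zeta\|_4^4$ and $E\|g\|_4^4$ are $O(T)$. Since $\max_k|\zeta_k|^2\le\|\zeta\|_4^2$, we get $\eps=O_P(T^{-1/2})$. The claim for constant $Q_k$ follows from the last statement of Proposition~\ref{pr:AB}. If $\bar Q\ge\lambda I$, then $B(\bar Q+2\eps I)\le(1+2\eps/\lambda)B(\bar Q)$ and $B(\bar Q)\le\|\bar Q\|B(I)$. The same bounds hold for $A$.

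\section{Proof of Theorem \ref{th:opt}}\label{ap:opt}
We use Le Cam's two-point method.

Item 1): Since $\eta_k$ is independent of $x_k$, we have $\Cov s_k=\Cov x_k+\Gamma_k$. By Proposition~\ref{pr:shift}, passing to $\theta^X$ preserves $\Cov s_k$ and adds $X_k$ to $\Cov x_k$. It therefore replaces $X^*$ by $X^*-\av{X_k}$. Keep the symbol $X^*$ for the value under $\theta$, and consider the event
\[
\mathcal E=\{\tilde M\ge\hat M-X^*+\av{X_k}-\eps_\beta I\}.
\]
Under $\theta^X$, the validity of $\tilde M$ and Proposition~\ref{pr:main} give $\Pr(\mathcal E)\ge1-\alpha-\beta$. The event depends only on the measurements of $\Sn$, so it has the same probability under $\theta$. Under $\theta$, also $\hat M-X^*\ge M-\eps_\beta I$ with probability at least $1-\beta$. This proves (\ref{eq:low}). For a constant model, $X_k=B(Q)\ge0$ is admissible, and $\theta^X$ is constant.

Item 2): The constant sequence $X_k=-A(Q)$ is admissible because $P_0\ge A(Q)$. Repeat the argument with the inequalities reversed and the signs of $\eps_\beta I$ changed.

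Item 3): Let $\theta_\delta$ be $\theta$ with $Q$ replaced by $Q+\delta I$. Let $O$ map $(\omega_k)_{k<T_1}$ to $(Hx_k)_{k\le T_1}$ when $x_0=0$. If the data have covariance $S$ under $\theta$, they have covariance $S+\delta OO^\top$ under $\theta_\delta$. Moreover,
\[
S\ge O(I\otimes Q)O^\top+\lambda_RI,
\]
where $\lambda_R>0$ is the least eigenvalue of the $R_j$.

Choose $K_0$ such that $F+Q^{1/2}K_0$ is Schur stable. For an input sequence $w$, let
\[
\chi_{k+1}=(F+Q^{1/2}K_0)\chi_k+w_k,\qquad\chi_0=0.
\]
The maps $E_1:w\mapsto(H\chi_k)_{k\le T_1}$ and $E_2:w\mapsto(K_0\chi_k)_{k<T_1}$ have norms bounded independently of $T_1$. They satisfy $O=E_1-O(I\otimes Q^{1/2})E_2$. Hence
\[
OO^\top\le2\|E_1\|^2I+2\|E_2\|^2O(I\otimes Q)O^\top\le c_0S,
\]
with $c_0$ independent of $T_1$.

The matrix $S^{-1/2}OO^\top S^{-1/2}$ thus has at most $nT_1$ nonzero eigenvalues $\lambda_j$, all in $[0,c_0]$. The Kullback--Leibler divergence of the data law under $\theta_\delta$ from that under $\theta$ is
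\[
\tfrac12\sum_j\big(\delta\lambda_j-\ln(1+\delta\lambda_j)\big)\le\tfrac14nT_1c_0^2\delta^2 .
\]
By Pinsker's inequality, their total variation distance is at most $c_0\delta\sqrt{nT_1/8}$.

Now shift $\theta_\delta$ by $B(Q+\delta I)$, which preserves the data law. In the resulting constant model, $X^*$ is replaced by $X^*+\delta\Pi\Gamma^\circ\Pi-B(Q+\delta I)$. Here $\Gamma^\circ$ is the covariance of $\eta_k$ when $Q=I$ and $R=0$. Apply the argument of item 1 with $B(Q+\delta I)-\delta\Pi\Gamma^\circ\Pi$ in place of $\av{X_k}$. The event $\mathcal E$ depends only on data up to time $T_1$, so transferring its probability to $\theta$ costs at most the total variation distance. This proves (\ref{eq:low2}) with $c=\max\{c_0\sqrt{n/8},\|\Gamma^\circ\|\}$.

All the alternative models used above have the actual $R_{j,k}$, which proves the final statement.

\section{Proof of Corollary \ref{co:tv}}\label{ap:tv}
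Item 1): Monotonicity and homogeneity make $B$ continuous on the positive definite matrices. Split the window into $m$ consecutive blocks whose lengths differ by at most one. Apply (\ref{eq:cert}) to each block at level $\alpha/m$, and average the results with weights proportional to the lengths. This is a local upper certificate of level $\alpha$. By Theorem~\ref{th:cert}, with probability at least $1-\alpha$ its gap is at most
\[
\frac1m\sum_{j=1}^mB\Big(m\int_{(j-1)/m}^{j/m}\mathbf Q(s)\,ds\Big)+o_P(1).
\]
The deterministic term tends to $B_\infty$ as $m\to\infty$, so a fixed large $m$ suffices.

For the converse, fix $\tau\in(0,1)$ and set $X_k=(1-\tau)B(Q_k)\ge0$. Since $Q_k+\D B(Q_k)\ge0$, the shifted process covariance is at least
\[
\tau Q_k+(1-\tau)\big(B(Q_{k+1})-B(Q_k)\big).
\]
By uniform continuity, this is positive semidefinite for all $k$ when $T$ is large. Thus $X_k$ is admissible, and $\av{X_k}\to(1-\tau)B_\infty$. Choose $\tau$ with $\tau\|B_\infty\|<\gamma$ and apply (\ref{eq:low}). The gap is at least $B_\infty-\gamma I$ with probability at least $1-\alpha-2\beta-o(1)$, and $\beta$ is arbitrary.

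Item 2): Let $\lambda_k$ be the least eigenvalue of $Q_k$, and set $X_k=\lambda_k\Pi/\|F\|^2$. Since $FX_kF^\top\le Q_k$, this sequence is admissible. Also,
\[
B(\bar Q)\le\kappa\av{\lambda_k}B(I)\le\kappa\|F\|^2\|B(I)\|\av{X_k},
\]
so (\ref{eq:low}) gives the stated bound. Finally, $\av{X_k}\in\X(\bar Q)$. Hence $B(\bar Q)\ge\av{X_k}$, which is positive definite on $\ker H$.

\section{Proof of Theorem \ref{th:tune}}\label{ap:tune}
For a stabilizing $K$, equation (\ref{eq:lyap}) defines a linear, order-preserving map $\Sigma_K$ on pairs of symmetric matrices. If $X\in\X$, then $(I-KJ)X=X$, so
\begin{equation}\label{eq:SX}
\Sigma_K(\D X,0)=X .
\end{equation}
Work on the event (\ref{eq:good}), and put $Q'=W-\D X^*$. By (\ref{eq:W}), $Q\le Q'\le Q+2\eps I$. Both $\hat R$ and $R$ are supported on the range of $J$, so $R\le R^+\le R+2\eps J$. Equations (\ref{eq:gauge}) and (\ref{eq:SX}) give
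\begin{equation}\label{eq:plus}
\Sigma_K(Q^+,R^+)=\Sigma_K(Q',R^+)+B(Q').
\end{equation}
Item 1 follows by monotonicity.

For item 2, recall a standard fact \cite{anderson}. For an observable system with positive definite noise covariances, the steady-state Kalman gain is stabilizing and minimizes the error covariance among stabilizing gains in the matrix order. Apply it to $(Q',R^+)$, with the range of $J$ as the output space. By (\ref{eq:plus}), $\Sigma_K(Q^+,R^+)$ has a least value, which every trace minimizer $K^+$ attains. If $K^*$ is the Kalman gain for $(Q,R)$, item 1 yields
\[
\begin{aligned}
\Sigma_{K^+}(Q^+,R^+)&\le\Sigma_{K^*}(Q^+,R^+)\\
&\le(1+2\eps/\lambda)(\Sigma^*+B(Q)).
\end{aligned}
\]
The other two inequalities follow from item 1 and the minimality of $\Sigma^*$.

For the converse, shift the model by $B(Q)$. The shifted model is constant, and the law of $(K,\tilde\Sigma)$ is unchanged. By (\ref{eq:SX}), the actual covariance becomes $\Sigma_K(Q,R)+B(Q)$. Validity under the shifted model is therefore the asserted inequality.

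\end{document}
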